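\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Asymptotic Normality of Posteriors below the Root-$n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Bernstein--von Mises theorem for a class of nonlinear functionals, at rates slower than $\sqrt n$. The prior is a two-level random histogram in which one hyperparameter correlates two families of Gaussian random effects. It does not depend on the data. The posterior is asymptotically normal, is centred at a quadratic estimator, and has the asymptotic variance of that estimator.

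The main application is the mean of a binary response that is missing at random given a $d$-dimensional covariate. Suppose that the density of the data is bounded above and below, and that the inverse propensity score, the regression function and the unknown covariate density of the respondents have H\"older exponents $\alpha,\beta,\gamma\le1$, where $s=(\alpha+\beta)/d<1/2$ and $\gamma/d>s(1-2s)$. With the prior tuned to these exponents and bounds, the posterior contracts at the minimax rate $n^{-2s/(1+2s)}$. After arbitrarily slight undersmoothing its credible intervals have asymptotically exact coverage, uniformly over the model. In contrast, independent priors with a Dirichlet prior on the covariate distribution cannot contract uniformly faster than $n^{-s}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent copies of $X=(Z,A,AY)$, where $Z$ has density $f$ on $[0,1]^d$ and the binary variables $A$ and $Y$ are independent given $Z$. Put $a(z)=1/\Prob(A=1\mid Z=z)$ and $b(z)=\Prob(Y=1\mid Z=z)$. The function $g=f/a$ is proportional to the density of $Z$ among the respondents, and the mean response is
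\begin{equation}\label{EqMean}
\chi=\E Y=\int a\,b\,g\,dz .
\end{equation}
Suppose that $a$ and $b$ are H\"older of orders $\alpha$ and $\beta$, and set $s=(\alpha+\beta)/d$. If $s<1/2$, then no estimator of $\chi$ converges uniformly faster than
\begin{equation}\label{EqRate}
n^{-2s/(1+2s)},
\end{equation}
even when $g$ is known \cite{Minimax}. For sufficiently smooth $g$ this rate is attained by adding a quadratic $U$-statistic to a first order estimator \cite{HOIF,Metrika}. Robins, Li, Tchetgen Tchetgen and van der Vaart \cite{Source} showed that such estimators are asymptotically normal, although the degenerate part of the $U$-statistic determines their variance.

At the rate $\sqrt n$, asymptotic normality of an efficient estimator has a Bayesian counterpart in the Bernstein--von Mises theorem. We ask whether the theorem of \cite{Source} has one as well. There is reason for doubt. The estimator works at a resolution of $k\gg n$ basis functions, where the individual coefficients of $a$ and $b$ cannot be learned, and yet the posterior must find their inner product. Moreover, the likelihood factorizes, so that under independent priors the posterior of $b$ ignores the propensity score. This is the basis of the criticism of Bayesian methods in \cite{RobinsRitov,CODA}.

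We show that the counterpart exists for an explicit hierarchical prior. Assume that the density of $X$ is bounded above and below, that $\alpha,\beta\le1$, and that the unknown function $g$ is H\"older of an order $\gamma\le1$ with
\begin{equation}\label{EqGamma}
\gamma/d>s(1-2s).
\end{equation}
For a resolution $k$ at or slightly above $n^{2/(1+2s)}$, the posterior of $\chi$ is then asymptotically
\[
N\Bigl(T_n,\ \frac k{n^2}\int a(a-1)\,b(1-b)\,dz\Bigr),
\]
where $T_n$ is a quadratic estimator with this same asymptotic variance. As a result the posterior contracts at the rate (\ref{EqRate}), without logarithmic loss. If $k$ is increased by a factor that tends to infinity arbitrarily slowly, credible intervals become uniformly exact confidence intervals. No preliminary estimator, sample split or correction of the posterior is used.

The prior makes the fine-scale fluctuations of $a$ and $b$ dependent, with an unknown correlation. We also measure what is lost without dependence. If $a$, $b$ and the distribution of $Z$ are a priori independent, and the last has a Dirichlet prior, then the posterior cannot contract uniformly faster than $n^{-s}$, whatever the priors on $a$ and $b$. For every $s<1/2$ this is slower than (\ref{EqRate}) by a power of $n$. For $s>1/2$ and $\alpha,\beta\le1$, an independent prior of this kind is fully efficient.

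Earlier Bernstein--von Mises theorems for the mean response concern the rate $\sqrt n$. Ray and van der Vaart \cite{RayvdV} treat Gaussian process priors when $b$ is smoother than $d/2$. The papers \cite{Breunig,Yiu} relax such conditions by applying a first order correction to the posterior draws. Castillo and Rousseau \cite{CastilloRousseau} give a general theory for smooth functionals, and show that the posterior of a quadratic functional can be biased at low smoothness. Normal limits at slower rates are known for linear functionals in Gaussian models \cite{Knapik}. We know of no earlier result in which a posterior for (\ref{EqMean}) attains the rate (\ref{EqRate}), or reproduces the limit law of a degenerate $U$-statistic.

Several ingredients of our construction are borrowed. Making the prior on $b$ depend on the propensity score has been advocated in \cite{Hahn,Linero,RayvdV}, among others. Correlated random perturbations of $a$ and $b$ drive the lower bound of \cite{Minimax}. Our random effects form a log-Gaussian Cox process \cite{Moller}, which we analyse with Price's identity \cite{Price}. For the sampling distribution of $T_n$ we condition on a coarse binning of the data, following \cite{Source}.

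Our result has limitations. Histograms exploit H\"older exponents only up to one, which is no restriction in the range $s<1/2$ if $d\le2$. The prior depends on $n$, on the exponents and on bounds for the density. We do not claim that (\ref{EqGamma}) is necessary; when $\alpha=\beta$, the higher order estimators of \cite{AOS} need less smoothness of $g$. Convex functionals, such as the integral of a squared density, are not covered.

Section~\ref{SectionMain} defines the prior and states the main theorem for a class of integral functionals. Section~\ref{SectionApplications} applies it to the mean response and the average treatment effect, and Section~\ref{SectionIndependent} deals with independent priors. The main theorem is proved in Section~\ref{SectionProof}. The remaining proofs are in Section~\ref{SectionProofsApplications} and the appendix.

We write $x_n\lesssim y_n$ if $x_n/y_n$ is bounded above, $x_n\asymp y_n$ if also $y_n\lesssim x_n$, and $x_n\ll y_n$ if $x_n/y_n\to0$. The $\ell_1$-norm of a vector is $|\cdot|$, the vector of ones is $\one$, and $\circ$ is the entrywise product. The standard normal distribution function is $\Phi$, and $X^{(n)}$ is the sample. A function on $(0,\infty)^J$ is called \emph{moderate} if its absolute value is at most a multiple of a power of $\sum_t(\theta_t+1/\theta_t)$.

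\section{Main result}\label{SectionMain}
In this section an observation is a pair $X=(Z,S)$ of a location $Z\in[0,1]^d$ and a \emph{type} $S\in\{1,\ldots,J\}$. Its density is a map $p:[0,1]^d\to(0,\infty)^J$ with $\int|p|\,dz=1$. The parameter of interest is
\[
\chi(p)=\int\phi\bigl(p(z)\bigr)\,dz .
\]
The function $\phi$ is homogeneous of degree one and has continuous, moderate derivatives of orders zero to four. We assume that its Hessian $H=\phi''$ factorizes through twice continuously differentiable maps $u,v:(0,\infty)^J\to\RR^J$ that are orthogonal, in the sense that
\begin{equation}\label{EqHessian}
H=uv^T+vu^T,\qquad \sum_t\theta_t\,u_t(\theta)v_t(\theta)=0,
\end{equation}
and that
\begin{equation}\label{EqD}
D(\theta):=\Bigl(\sum_t\theta_tu_t^2(\theta)\Bigr)\Bigl(\sum_t\theta_tv_t^2(\theta)\Bigr)
=\frac12\sum_{t,t'}\theta_t\theta_{t'}H_{tt'}^2(\theta)>0 .
\end{equation}
In the applications $u$ and $v$ are scores for the propensity and for the regression function.

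Divide $[0,1]^d$ into $m$ congruent cubes $c$, called \emph{cells}. Divide every cell into $K=k/m$ congruent cubes $j$, called \emph{bins}. The integers $m$ and $k$ depend on $n$, and
\[
\lambda=\frac nm,\qquad \tau=\frac nk,\qquad \eps_n=\frac{\sqrt k}n .
\]
Fix a constant $B>2$, put $\Theta=[1/B,B]^J$, and let $\omega=\omega_n>0$. Generate a random array $\nu=(\nu_{j,t})$ as follows.
\begin{enumerate}
\item Draw $\rho$ uniformly from $[-\omega,\omega]$.
\item Independently, draw for every cell a vector $\theta_c$ of $J$ independent gamma variables with shape $1/n$ and rate $1/n$.
\item Given these, draw for every bin an independent, centred normal pair $(\xi_j,\zeta_j)$ with variances $\omega$ and covariance $\rho$.
\item For $j\subset c$ put $G_j=\xi_ju(\theta_c)+\zeta_jv(\theta_c)$ if $\theta_c\in\Theta$, and $G_j=0$ otherwise. Set
\[
\nu_{j,t}=\tau\,\theta_{c,t}V_{j,t},\qquad
V_{j,t}=\exp\bigl(G_{j,t}-\tfrac12\var(G_{j,t}\mid\theta_c,\rho)\bigr).
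\]
\end{enumerate}
Let $|\nu|=\sum_j|\nu_j|$, and let $p$ be the density that equals $k\nu_j/|\nu|$ on bin $j$. The \emph{prior} $\Pi_n$ is the law of $p$ given that a Poisson variable with mean $|\nu|$ takes the value $n$. It is a proper prior that involves the sample only through its size.

The conditioning weights the law of $\nu$ by $|\nu|^ne^{-|\nu|}$. Let $N_{j,t}$ be the number of observations of type $t$ in bin $j$. The posterior for the i.i.d.\ model is then obtained by weighting the law in steps 1--4 by
\begin{equation}\label{EqPoisson}
|\nu|^ne^{-|\nu|}\prod_{j,t}\Bigl(\frac{\nu_{j,t}}{|\nu|}\Bigr)^{N_{j,t}}
=\prod_{j,t}\nu_{j,t}^{N_{j,t}}e^{-\nu_{j,t}} .
\end{equation}
Thus it can be computed as in a Poisson model with log-normal random effects.

Next we define the centre of the posterior. A \emph{collision} is an unordered pair $\{i,l\}$ of distinct indices such that $Z_i$ and $Z_l$ lie in the same bin. Let $\mathcal C_c$ be the set of collisions in cell $c$, and put $\hat p_c=\lambda^{-1}\sum_{j\subset c}N_j$. Let $\E_c$ denote expectation over a vector $\theta$ of independent gamma variables with shapes $\lambda\hat p_{c,t}+1/n$ and rate $\lambda+1/n$. This would be the posterior of $\theta_c$ in the absence of random effects. Define $T_n=T_n^{(1)}+T_n^{(2)}$ by
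\begin{equation}\label{EqT}
T_n^{(1)}=\frac1m\sum_c\E_c\phi(\theta),\qquad
T_n^{(2)}=\frac k{n^2}\sum_c\sum_{\{i,l\}\in\mathcal C_c}\E_cH_{S_iS_l}(\theta).
\end{equation}
We use these formulas on the event $\Omega_n$ that $\hat p_c\in[3/(2B),2B/3]^J$ for every $c$, where the expectations are finite for large $n$. Elsewhere both statistics are set to zero.

The tuning parameters must satisfy, for some $\delta>0$ and all large $n$,
\begin{gather}
\lambda\ge n^\delta,\qquad \lambda\tau\le n^{-\delta},\qquad\lambda\omega\le1,\label{EqTuningOne}\\
\eps_n\ll\omega\ll\lambda\eps_n .\label{EqTuningTwo}
\end{gather}
By (\ref{EqTuningOne}) a typical cell contains many observations, but no collision. The first part of (\ref{EqTuningTwo}) makes the prior on $\rho$ wide relative to the rate of estimation.

Let $I_n$ record the cell and the type of every observation.

\begin{theorem}\label{TheoremMain}
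Assume (\ref{EqHessian}), (\ref{EqD}), (\ref{EqTuningOne}) and (\ref{EqTuningTwo}). Let $X^{(n)}$ be a sample from $p_n$, where $(p_n)$ is an equicontinuous sequence of densities with values in $[2/B,B/2]^J$. Put $\sigma_n^2=(k/n^2)\int D(p_n(z))\,dz$.
\begin{itemize}
\item[(i)] In probability,
\[
\sup_x\Bigl|\Prob\Bigl(\frac{T_n-\E(T_n\mid I_n)}{\sigma_n}\le x\Bigm|I_n\Bigr)-\Phi(x)\Bigr|\to0 .
\]
\item[(ii)] If moreover $\E(T_n^{(2)}\mid I_n)=o_P(\omega)$, then in probability
\begin{equation}\label{EqBvM}
\sup_x\Bigl|\Pi_n\Bigl(\frac{\chi(p)-T_n}{\sigma_n}\le x\Bigm|X^{(n)}\Bigr)-\Phi(x)\Bigr|\to0 .
\end{equation}
\end{itemize}
\end{theorem}

The condition in (ii) keeps the posterior of $\rho$ away from the ends of $[-\omega,\omega]$. It replaces the classical requirement that the true parameter be an interior point.

The mechanism is as follows. The data say almost nothing about any single pair $(\xi_j,\zeta_j)$. Together these pairs shift $\chi$ by about $\rho\int D(p_n)\,dz$; by the orthogonality in (\ref{EqHessian}) their variances do not contribute at this order. The pair correlation of a log-Gaussian Cox process is the exponential of its covariance. The collisions therefore form approximately an exponential family in $\rho$, whose sufficient statistic is $T_n^{(2)}$. The true density need not resemble a draw from the prior for this to work.

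\section{Statistical applications}\label{SectionApplications}
We apply the theorem to two functionals. In both cases $T_n$ has an explicit form, and the use of the same data for the weights and for the quadratic statistic causes no appreciable bias.

\subsection{Estimating the mean response with missing data}\label{SectionMissing}
There are three types, labelled $1$, $0$ and $*$, for $(A,AY)=(1,1)$, $(1,0)$ and $(0,0)$. The density is $p=(gb,\ g(1-b),\ g(a-1))$. Accordingly, for $\theta=(\theta_1,\theta_0,\theta_*)$ we write $g=\theta_1+\theta_0$, $b=\theta_1/g$ and $a=|\theta|/g$. The functional (\ref{EqMean}) corresponds to $\phi(\theta)=|\theta|\,b$. Differentiation gives (\ref{EqHessian}) and (\ref{EqD}) with
\begin{equation}\label{EqScores}
u=1-Aa,\qquad v=\frac{A(Y-b)}g,\qquad D=a(a-1)\,b(1-b),
\end{equation}
where $u$ and $v$ are read as functions of the type.

Let $\mathcal P$ be the set of densities with values in $[2/B,B/2]^3$ for which $a$, $b$ and $g$ are H\"older with exponents $\alpha,\beta,\gamma\in(0,1]$ and a constant $L>0$. We take $B>8$, so that the density $(1/4,1/4,1/2)$ satisfies the bounds strictly. Let $s=(\alpha+\beta)/d<1/2$ and $k_n^*=n^{2/(1+2s)}$, and choose
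\begin{equation}\label{EqChoice}
k_n^*\lesssim k\le k_n^*\,n^{o(1)},\qquad m\asymp n^\eta,\qquad\omega=m^{-s}\log n,
\end{equation}
where
\begin{equation}\label{EqEta}
\max\Bigl\{\frac1{1+s},\ \frac{4s}{1+2s},\ \frac{2s}{(1+2s)(s+\gamma/d)}\Bigr\}<\eta<\frac1{(1-s)(1+2s)} .
\end{equation}
Such an $\eta$ exists precisely when (\ref{EqGamma}) holds. Let $\chi_k(p)$ be the value of $\chi$ at the density obtained by averaging $p$ over each bin. Let $q_n(x)$ be the $x$-quantile of the posterior of $\chi$.

\begin{corollary}\label{CorollaryMissing}
Assume $s<1/2$ and (\ref{EqGamma}), and tune the prior by (\ref{EqChoice}) and (\ref{EqEta}). For every sequence $p_n\in\mathcal P$ the posterior satisfies (\ref{EqBvM}), with
\[
\sigma_n^2=\frac k{n^2}\int a(a-1)\,b(1-b)\,dz,
\]
and $(T_n-\chi_k(p_n))/\sigma_n$ is asymptotically standard normal. Furthermore $|\chi_k-\chi|\lesssim k^{-s}$ on $\mathcal P$. Consequently, for a constant $C$ that depends only on $\mathcal P$ and every $x\in(0,1)$,
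\begin{equation}\label{EqCoverage}
\sup_{p\in\mathcal P}\bigl|\Prob_p\bigl(\chi(p)\le q_n(x)\bigr)-x\bigr|\le C\,(k_n^*/k)^{s+1/2}+o(1).
\end{equation}
\end{corollary}

For $k\asymp k_n^*$ both $\sigma_n$ and $k^{-s}$ have the order (\ref{EqRate}). The posterior then contracts at the minimax rate, uniformly over $\mathcal P$, and equal-tailed credible intervals have length of this order. Their asymptotic coverage is as close to the nominal level as desired if $k/k_n^*$ is a large constant. It equals the nominal level if $k/k_n^*\to\infty$.

If $g$ is Lipschitz, condition (\ref{EqGamma}) holds automatically for $d\le7$, and in every dimension if $\alpha+\beta\le1$. If $\alpha=\beta=\gamma$, the corollary covers $d/8<\beta<d/4$, subject to $\beta\le 1$.

To identify the centre, let $R_c$ and $M_c$ be the numbers of respondents and nonrespondents in cell $c$. Let $\hat b_c$ be the average outcome of those respondents. On $\Omega_n$, and up to errors whose conditional first absolute moments given $I_n$ are $O(1/n)$,
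\begin{align}
T_n^{(1)}&=\frac1n\sum_c(R_c+M_c)\,\hat b_c,\label{EqTOne}\\
T_n^{(2)}&=\frac Kn\sum_c\frac1{R_c-1}\sum_{(i,l):\{i,l\}\in\mathcal C_c}
\Bigl(1-A_i-\frac{A_iM_c}{R_c-2}\Bigr)A_l(Y_l-\hat b_c).\label{EqTTwo}
\end{align}
The inner sum runs over ordered pairs. This is the quadratic estimator of \cite[Section~3.3]{Source} for the Haar kernel, with histograms from the same sample as initial estimators. The posterior supplies the offsets in $R_c-1$ and $R_c-2$, and these remove the bias from reusing the data.

\subsection{Estimating the average treatment effect}
Now $Y$ is always observed, and the type is $(A,Y)\in\{0,1\}^2$. Let $f=|p|$, $\pi=\Prob(A=1\mid Z)$ and $b_e=\Prob(Y=1\mid A=e,Z)$ for $e=0,1$. The functional $\chi=\int(b_1-b_0)f\,dz$ satisfies (\ref{EqHessian}) and (\ref{EqD}) with
\begin{gather*}
u=\pi-A,\qquad v=\frac{A(Y-b_1)}{f\pi^2}+\frac{(1-A)(Y-b_0)}{f(1-\pi)^2},\\
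D=\frac{1-\pi}{\pi^2}\,b_1(1-b_1)+\frac{\pi}{(1-\pi)^2}\,b_0(1-b_0).
\end{gather*}

\begin{corollary}\label{CorollaryATE}
Let $\mathcal P$ consist of the densities with values in $[2/B,B/2]^4$ for which $\pi$, the pair $b_0,b_1$, and $f$ are H\"older with constant $L$ and exponents $\alpha$, $\beta$ and $\gamma$ in $(0,1]$, respectively, where $\gamma\le\alpha$. Assume $s<1/2$ and (\ref{EqGamma}), and tune the prior by (\ref{EqChoice}) and (\ref{EqEta}). Then the conclusions of Corollary~\ref{CorollaryMissing} hold for the average treatment effect, with $\sigma_n^2=(k/n^2)\int D\,dz$.
\end{corollary}

\section{Independent priors}\label{SectionIndependent}
We return to the model $\mathcal P$ of Section~\ref{SectionMissing} and write $\chi=\int b\,dF$, where $F$ is the distribution of $Z$. Call a prior an \emph{independent Dirichlet prior} if $a$, $b$ and $F$ are independent, and $F$ is either a Dirichlet process or a histogram on a nonrandom partition with Dirichlet weights. The priors on $a$ and on the $[0,1]$-valued function $b$ are arbitrary, and all ingredients may depend on $n$. Gaussian process, tree and neural network priors on $b$ are included, with any hyperpriors.

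\begin{theorem}\label{TheoremLower}
Let $\alpha,\beta,\gamma\in(0,1]$ and $s<1/2$. There exists $c_0>0$ such that, for every sequence of independent Dirichlet priors $\Pi_n'$,
\[
\liminf_{n\to\infty}\ \sup_{p_0\in\mathcal P}\E_{p_0}\Pi_n'\bigl(|\chi-\chi(p_0)|\ge c_0n^{-s}\mid X^{(n)}\bigr)\ge\tfrac12 .
\]
The supremum may be restricted to densities with $g\equiv1/2$.
\end{theorem}

The exponent cannot be improved. If $\omega=0$, so that the random effects are removed, then $\Pi_n$ gives the $3m$ probabilities of cell and type a Dirichlet distribution. This is an independent Dirichlet prior. Let $\tilde\chi_p(X)=Aa(Z)(Y-b(Z))+b(Z)-\chi(p)$ be the efficient influence function.

\begin{proposition}\label{PropositionRootn}
Let $\alpha,\beta\in(0,1]$, $\omega=0$ and $m\asymp n/\log^2n$. For every sequence $p_n\in\mathcal P$, statement (\ref{EqBvM}) holds with $T_n^{(1)}$ in place of $T_n$ and $\var\tilde\chi_{p_n}(X)/n$ in place of $\sigma_n^2$. Moreover,
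\[
T_n^{(1)}-\chi(p_n)=\frac1n\sum_{i=1}^n\tilde\chi_{p_n}(X_i)+o_P(n^{-1/2})+O(m^{-s}).
\]
The H\"older condition on $g$ is not needed.
\end{proposition}

Hence for $s>1/2$ an independent Dirichlet prior satisfies the efficient Bernstein--von Mises theorem. For $s<1/2$ the best rate of such priors is $n^{-s}$, up to a logarithmic factor. Under (\ref{EqGamma}) the correlated random effects improve this to the minimax rate.

\section{Proof of Theorem~\ref{TheoremMain}}\label{SectionProof}
We have $\eps_n^{-2}=n\tau=m\lambda\tau$ and $K\tau=\lambda$. Conditions (\ref{EqTuningOne}) and (\ref{EqTuningTwo}) imply that $\omega\to0$, that $n\tau\to\infty$, that $\omega$ and $\tau$ eventually exceed $1/n$, and that
\begin{equation}\label{EqSmall}
\omega/\lambda+m^{-1/2}\ll\eps_n .
\end{equation}
Let $Q_c$ be the number of collisions in cell $c$, and put $\hat D=m^{-1}\sum_cD(\hat p_c)$. For a constant $Q$, let $\Omega_n'$ be the part of $\Omega_n$ on which $\max_cQ_c\le Q$ and $\sum_cQ_c\le Qn\tau$.

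The proof rests on four lemmas, all under the conditions of the theorem that precede (i). The first two concern the sampling distribution. The last two are deterministic statements about the posterior, valid for every sample in $\Omega_n'$.

\begin{lemma}\label{LemmaData}
We have $\max_c\sup_{z\in c}|\hat p_c-p_n(z)|\to0$ in probability. On $\Omega_n$ we have $\E(Q_c^3\mid I_n)\lesssim\lambda\tau$. If $Q$ is large enough, then $\Prob(\Omega_n')\to1$.
\end{lemma}

\begin{lemma}\label{LemmaVariance}
$\var(T_n\mid I_n)/\sigma_n^2\to1$ in probability.
\end{lemma}

\begin{lemma}\label{LemmaScore}
On $\Omega_n'$ the posterior density $w_n$ of $\rho$ satisfies, uniformly in $|\rho|<\omega$,
\[
(\log w_n)'(\rho)=\eps_n^{-2}\bigl(T_n^{(2)}-\rho\hat D+O(\omega/\lambda)\bigr).
\]
\end{lemma}

\begin{lemma}\label{LemmaFunctional}
Uniformly on $\Omega_n'$, the variable $\chi(p)-T_n^{(1)}-\rho\hat D$ is of order $\omega/\lambda+m^{-1/2}$ in posterior probability.
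\end{lemma}

\subsection{Proof of Theorem~\ref{TheoremMain}}
The statistic $T_n^{(1)}$ is a function of $I_n$. Write $T_n^{(2)}=(n\tau)^{-1}\sum_cW_c$, where $W_c$ is the inner sum in (\ref{EqT}). Given $I_n$ the $W_c$ are independent, and on $\Omega_n$ we have $|W_c|\lesssim Q_c$. By Lemma~\ref{LemmaData} the sum of their third absolute central moments is $O(n\tau)$. By Lemma~\ref{LemmaVariance} the sum of their variances is of exact order $n\tau$, with probability tending to one. The Berry--Esseen inequality gives (i).

Under the condition of (ii), part (i) and (\ref{EqTuningTwo}) show that $T_n^{(2)}=o_P(\omega)$. Put $\hat\sigma^2=\eps_n^2\hat D$. Then $\hat\sigma/\sigma_n\to1$ in probability by Lemma~\ref{LemmaData}, and $\hat D\asymp1$ on $\Omega_n$. Under the posterior the variable
\[
y=(\rho\hat D-T_n^{(2)})/\hat\sigma
\]
ranges over an interval whose endpoints tend to $-\infty$ and $\infty$ in probability. By Lemma~\ref{LemmaScore} and (\ref{EqSmall}), on $\Omega_n'$ its log density has derivative $-y+o(1)$, uniformly on this interval. The density is therefore proportional to $\exp(-y^2/2+o(1)y)$, and by dominated convergence it tends to the standard normal density in $L_1$. Finally, Lemma~\ref{LemmaFunctional} and (\ref{EqSmall}) show that $(\chi(p)-T_n)/\hat\sigma-y\to0$ in posterior probability. This proves (ii). \qed

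\subsection{Posterior moments in a bin and in a cell}
In this subsection the sample lies in $\Omega_n'$. Then $|N_j|\le Q+1$ for every bin and $\sum_{j\subset c}|N_j|\lesssim\lambda$ for every cell. All order terms are uniform in the sample, the bin, the cell, $\theta\in\Theta$ and $|\rho|\le\omega$.

Given $\rho$ and $\theta_c=\theta\in\Theta$, the vector $G_j$ in step 4 is centred normal with covariance matrix
\[
\Sigma=\omega(uu^T+vv^T)+\rho H .
\]
This matrix and its first two derivatives in $\theta$ are $O(\omega)$. By (\ref{EqHessian}) and (\ref{EqD}), the matrix $\Xi=H\circ\Sigma$ satisfies
\begin{equation}\label{EqTrace}
\tfrac12\theta^T\Xi\theta=\rho D(\theta).
\end{equation}
Let $V_t=\exp(G_t-\Sigma_{tt}/2)$ for $G\sim N(0,\Sigma)$, and define
\[
F_j(V)=\prod_tV_t^{N_{j,t}}e^{-\tau\theta_t(V_t-1)},\qquad
\ell_j=\E F_j(V),\qquad\Lambda_c(\theta,\rho)=\prod_{j\subset c}\ell_j .
\]
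For $\theta\notin\Theta$ put $\Lambda_c=1$.

By (\ref{EqPoisson}) the posterior has the following structure. The density $w_n$ is proportional to $\prod_c\E_c\Lambda_c$ on $[-\omega,\omega]$. Given $\rho$ the cells are independent, and expectations over $\theta_c$ are given by
\[
\E_c^\rho\Psi=\E_c(\Psi\Lambda_c)/\E_c\Lambda_c .
\]
Given $\rho$ and $\theta_c=\theta\in\Theta$ the bins of $c$ are independent, and expectations over $V_j$ are given by $\E_j^*\psi(V)=\E\bigl(\psi(V)F_j(V)\bigr)/\ell_j$.

\begin{lemma}\label{LemmaBin}
The following hold with $\Sigma$ replaced by any covariance matrix of order $O(\omega)$. If $\psi$ has continuous, moderate derivatives of orders zero to four, then
\begin{equation}\label{EqBinMoment}
\E_j^*\psi(V)=\psi(\one)+\psi'(\one)^T\Sigma(N_j-\tau\theta)+\tfrac12\tr\bigl(\psi''(\one)\Sigma\bigr)+O(\omega^2).
\end{equation}
If $F_j$ is held fixed and $\Sigma$ moves through covariance matrices with velocity $\dot\Sigma$, then the derivative of $\log\ell_j$ is
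\begin{equation}\label{EqPrice}
\sum_{\{i,l\}\text{ in }j}\dot\Sigma_{S_iS_l}-N_j^T\dot\Sigma\,\E_j^*\nu_j+\tfrac12\E_j^*\bigl(\nu_j^T\dot\Sigma\nu_j\bigr).
\end{equation}
Here $\nu_j=\tau\theta\circ V$, and the sum is over the collisions in bin $j$.
\end{lemma}

\begin{proof}
We have $\E V_t=1$, $\E V_tV_{t'}=e^{\Sigma_{tt'}}$ and $\E V_tV_{t'}V_{t''}=\exp(\Sigma_{tt'}+\Sigma_{tt''}+\Sigma_{t't''})$. Hence $V-\one$ has mean zero, covariance $\Sigma+O(\omega^2)$ and third moments $O(\omega^2)$. Also $\E|V-\one|^8=O(\omega^4)$, and moderate functions of $V$ have bounded moments. Let $\Psi$ have the same regularity as $\psi$. Taylor's formula to third order, with the Cauchy--Schwarz inequality for the remainder, gives
\[
\E\Psi(V)=\Psi(\one)+\tfrac12\tr\bigl(\Psi''(\one)\Sigma\bigr)+O(\omega^2).
\]
The derivatives of the $F_j$ are uniformly moderate, $F_j(\one)=1$ and $F_j'(\one)=N_j-\tau\theta$. The choice $\Psi=F_j$ gives $\ell_j=1+O(\omega)$. The choice $\Psi=(\psi-\psi(\one))F_j$ then gives (\ref{EqBinMoment}).

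Price's identity states that, for a twice continuously differentiable function $h$ whose derivatives grow at most exponentially, the derivative of $\E h(G)$ is $\frac12\E\tr(\dot\Sigma h''(G))$. It follows from Gaussian integration by parts and does not need $\Sigma$ to be invertible. In the variables $V$ we have
\[
\partial_{G_t}\partial_{G_{t'}}=V_tV_{t'}\partial_t\partial_{t'}+1_{t=t'}V_t\partial_t .
\]
The last term cancels against the derivative of the centring constant $-\Sigma_{tt}/2$. So the derivative of $\ell_j$ is $\frac12\sum_{t,t'}\dot\Sigma_{tt'}\E\bigl(V_tV_{t'}\partial_t\partial_{t'}F_j\bigr)$. Formula (\ref{EqPrice}) follows, because
\[
V_tV_{t'}\partial_t\partial_{t'}F_j=F_j\bigl[(N_{j,t}-\nu_{j,t})(N_{j,t'}-\nu_{j,t'})-1_{t=t'}N_{j,t}\bigr].\qedhere
\]
\end{proof}

\begin{lemma}\label{LemmaCell}
We have $\Lambda_c=1+O(\omega)$. If $\Psi$ is moderate and has bounded derivatives of orders zero to two on $\Theta$, then
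\begin{equation}\label{EqCell}
\E_c\Psi=\Psi(\hat p_c)+O(1/\lambda),\qquad \E_c^\rho\Psi=\E_c\Psi+O(\omega/\lambda).
\end{equation}
The set $\{\theta\notin\Theta\}$ contributes less than any negative power of $n$ to these expectations.
\end{lemma}

\begin{proof}
Under $\E_c$ the vector $\theta$ has mean $\hat p_c+O(1/n)$ and variances $O(1/\lambda)$. Its positive and negative moments of any fixed order are bounded. It leaves $\Theta$ with probability $O(e^{-\lambda/C})$, for a constant $C$. With Taylor's formula and the Cauchy--Schwarz inequality this gives the assertions on $\E_c$, and also $\var_c\Psi=O(1/\lambda)$. Up to here only $\Omega_n$ has been used.

If $\dot\Sigma=O(\omega)$, then the sum of (\ref{EqPrice}) over the bins of $c$ is
\[
O\bigl(\omega(Q_c+\lambda\tau+K\tau^2)\bigr)=O(\omega).
\]
We apply this first along the path $x\Sigma$, $0\le x\le1$, at whose origin $\Lambda_c=1$. This yields $\log\Lambda_c=O(\omega)$.

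Next, the derivative of $\log\ell_j$ with respect to $\theta_t$ equals (\ref{EqPrice}) with $\dot\Sigma=\partial\Sigma/\partial\theta_t$, minus $\tau\E_j^*(V_t-1)$. By (\ref{EqBinMoment}) the latter terms add up over the cell to $O(\lambda\tau\omega+\lambda\omega^2)$, which is $O(\omega)$ by (\ref{EqTuningOne}). Thus $\Lambda_c$ is Lipschitz on $\Theta$ with constant $O(\omega)$. It follows that $\var_c\Lambda_c=O(\omega^2/\lambda)$, and therefore
\[
\E_c^\rho\Psi-\E_c\Psi=\frac{\cov_c(\Psi,\Lambda_c)}{\E_c\Lambda_c}=O(\omega/\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{LemmaData}}
Write $p_c$ and $p_j$ for the averages of $p_n$ over a cell and over a bin. The variable $\lambda\hat p_{c,t}$ is binomial with mean $\lambda p_{c,t}$. Since $\lambda\ge n^\delta$, Bernstein's inequality and a union bound give $\max_c|\hat p_c-p_c|\to0$ in probability. In particular $\Prob(\Omega_n)\to1$. The first assertion follows from equicontinuity, as $m\to\infty$ by (\ref{EqSmall}).

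Given $I_n$ the observations choose their bins independently. An observation of type $t$ in cell $c$ falls in the bin $j\subset c$ with probability
\begin{equation}\label{EqBinProb}
\frac{p_{j,t}}{Kp_{c,t}}=\frac{1+o(1)}K,
\end{equation}
uniformly in $j$ and $t$. Place the observations of the cell one at a time, and let $Q_c'$ count those that land in an occupied bin. Then $Q_c\le(Q_c')^2$. On $\Omega_n$ there are $O(\lambda)$ observations. Given its predecessors, each lands in an occupied bin with probability $O(\lambda/K)=O(\tau)$. Hence
\[
\Prob(Q_c'\ge r\mid I_n)\le(C\lambda\tau)^r,\qquad r=1,2,\ldots
\]
As $\lambda\tau\le n^{-\delta}$, this gives the moment bound. It also shows that $\max_cQ_c'<r$ with probability tending to one, for a fixed $r>1/\delta$. The conditional mean and variance of $\sum_cQ_c$ are $O(n\tau)$, and $n\tau\to\infty$. Chebyshev's inequality completes the proof. \qed

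\subsection{Proof of Lemma~\ref{LemmaVariance}}
Given $I_n$, the variable $W_c$ is a linear combination of the indicators that two observations in $c$ collide. By (\ref{EqCell}) the coefficients are $H_{S_iS_l}(\hat p_c)+O(1/\lambda)$ on $\Omega_n$. By (\ref{EqBinProb}) each indicator has variance $(1+o(1))/K$. Indicators of disjoint pairs are independent, and those of pairs with one common index have covariance $O(K^{-2})$. By (\ref{EqD}), uniformly in $c$,
\[
\var(W_c\mid I_n)=\frac{\lambda^2}K\bigl(D(\hat p_c)+o(1)\bigr)+O\Bigl(\frac{\lambda^3}{K^2}\Bigr)=\lambda\tau\bigl(D(\hat p_c)+o(1)\bigr).
\]
Thus $\var(T_n\mid I_n)=\eps_n^2(\hat D+o(1))$ on $\Omega_n$, and Lemma~\ref{LemmaData} gives the result. \qed

\subsection{Proof of Lemma~\ref{LemmaScore}}
Let $\theta\in\Theta$. The derivative of $\log\ell_j$ with respect to $\rho$ is (\ref{EqPrice}) with $\dot\Sigma=H$. Since $\phi$ is homogeneous of degree one, $H(\theta)\theta=0$. We may therefore replace $\nu_j$ in (\ref{EqPrice}) by $\tau\theta\circ(V-\one)$. By (\ref{EqBinMoment}),
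\[
\E_j^*(V-\one)=\Sigma N_j+O(\omega\tau+\omega^2),\qquad
\E_j^*(V-\one)(V-\one)^T=\Sigma+O(\omega^2).
\]
The third term of (\ref{EqPrice}) is thus $\frac12\tau^2\theta^T\Xi\theta+O(\tau^2\omega^2)$.

The second term is $-\tau N_j^T\Xi\theta$ plus an error. This error vanishes for an empty bin. It is $O(\tau\omega(\tau+\omega))$ for a bin with one observation, where $N_j$ is a coordinate vector. It is $O(\tau\omega)$ for the remaining bins, of which the cell has at most $Q$. We sum over the bins and use $\lambda\tau\le1$ and $\lambda\omega\le1$, to obtain
\[
\frac\partial{\partial\rho}\log\Lambda_c=\sum_{\{i,l\}\in\mathcal C_c}H_{S_iS_l}(\theta)
-\lambda\tau\,(\hat p_c-\tfrac12\theta)^T\Xi\theta+O(\tau\omega).
\]
For $\theta\notin\Theta$ the left side is zero.

The derivative of $\log\E_c\Lambda_c$ is the $\E_c^\rho$-expectation of the left side. We apply Lemma~\ref{LemmaCell} to the entries of $H$ and to the function $\omega^{-1}(\hat p_c-\frac12\theta)^T\Xi\theta\,1_\Theta(\theta)$. By (\ref{EqTrace}) the latter takes the value $\rho D(\hat p_c)/\omega$ at $\hat p_c$. This gives
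\[
\frac\partial{\partial\rho}\log\E_c\Lambda_c=W_c-\lambda\tau\rho D(\hat p_c)+O\Bigl(\frac{Q_c\omega}\lambda+\tau\omega\Bigr).
\]
Now sum over the cells. The total error is $O(n\tau\omega/\lambda)$, because $\sum_cQ_c\le Qn\tau$ and $m\tau=n\tau/\lambda$. \qed

\subsection{Proof of Lemma~\ref{LemmaFunctional}}
By homogeneity, $\chi(p)$ is the ratio of $n^{-1}\sum_j\phi(\nu_j)$ and $n^{-1}|\nu|$. For $\theta\in\Theta$ apply (\ref{EqBinMoment}) to $\psi(V)=\phi(\theta\circ V)$. By (\ref{EqTrace}) the trace term equals $\rho D(\theta)$, and so
\[
\sum_{j\subset c}\E_j^*\phi(\nu_j)=\lambda\bigl(\phi(\theta)+\rho D(\theta)\bigr)+O(\lambda\tau\omega+\lambda\omega^2).
\]
The remainder is $O(\omega)$. For $\theta\notin\Theta$ we have $\sum_{j\subset c}\phi(\nu_j)=\lambda\phi(\theta)$. Lemma~\ref{LemmaCell}, applied to $\phi$ and to $D1_\Theta$, now gives
\[
\E\Bigl(\frac1n\sum_j\phi(\nu_j)\Bigm|\rho,X^{(n)}\Bigr)=T_n^{(1)}+\rho\hat D+O(\omega/\lambda).
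\]
Given $\rho$ the contributions of the cells are independent. By Lemmas~\ref{LemmaBin} and~\ref{LemmaCell} every $\phi(\nu_j)$ has second moment $O(\tau^2)$, so the sum over a cell has second moment $O(\lambda^2)$. The conditional variance of $n^{-1}\sum_j\phi(\nu_j)$ is therefore $O(1/m)$.

The same argument applies with the linear function $\theta\mapsto|\theta|$ in place of $\phi$. The trace term then vanishes, and $m^{-1}\sum_c\E_c|\theta|=1+O(1/n)$. Hence $n^{-1}|\nu|$ has conditional mean $1+O(\omega/\lambda+1/n)$ and conditional variance $O(1/m)$. The lemma follows from Chebyshev's inequality, since $T_n^{(1)}+\rho\hat D$ is bounded. \qed

\section{Proofs for Section~\ref{SectionApplications}}\label{SectionProofsApplications}

\begin{proof}[Proof of Corollary~\ref{CorollaryMissing}]
By (\ref{EqChoice}), $\eps_n=n^{-2s/(1+2s)+o(1)}$. The upper bound in (\ref{EqEta}) gives $\omega\ll\lambda\eps_n$. It also implies $\eta<1$, whence $\lambda\ge n^\delta$ and $\eps_n\ll\omega$. The three lower bounds give, in their order, $\lambda\omega\le1$, $\lambda\tau\le n^{-\delta}$ and
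\begin{equation}\label{EqCubic}
m^{-s-\gamma/d}\ll\eps_n .
\end{equation}
Thus Theorem~\ref{TheoremMain} applies, and it remains to evaluate $\E(T_n\mid I_n)$.

Let $a_c,b_c,g_c$ and $a_j,b_j,g_j$ be the parameters that correspond to the averages $p_c$ and $p_j$ of $p_n$. Then $g_c$ is the average of $g$ over the cell, and $a_c$ and $b_c$ are the $g$-weighted averages of $a$ and $b$. The same is true for bins. With $\chi_m=m^{-1}\sum_c\phi(p_c)$, we find
\begin{align}
\chi-\chi_k&=\sum_j\int_jg\,(a-a_j)(b-b_j)\,dz=O(k^{-s}),\label{EqBiasK}\\
\chi_k-\chi_m&=\frac1k\sum_c\sum_{j\subset c}g_j(a_j-a_c)(b_j-b_c)=O(m^{-s}).\label{EqBiasM}
\end{align}

Under $\E_c$ the variables $g(\theta)$, $b(\theta)$ and $\theta_*$ are independent, with gamma, beta and gamma laws. On $\Omega_n$, up to $O(1/n)$,
\[
\E_c|\theta|=\frac{R_c+M_c}\lambda,\quad \E_cb=\hat b_c,\quad
\E_c\frac1g=\frac\lambda{R_c-1},\quad \E_c\frac{\theta_*}{g^2}=\frac{\lambda M_c}{(R_c-1)(R_c-2)} .
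\]
Since $u=1-A-A\theta_*/g$, formulas (\ref{EqTOne}) and (\ref{EqTTwo}) follow from (\ref{EqT}) and (\ref{EqScores}).

Let $\mathcal G$ be the $\sigma$-field generated by the cells and the values $A_i$ of all observations. Let $n_1$ and $n_0$ be the numbers of observations of types $1$ and $0$ in cell $c$; we suppress $c$ in this notation. Given $\mathcal G$, the variables $n_1$ of different cells are independent and binomial with parameters $R_c$ and $b_c$. We may restrict to the event that all $R_c$ and $M_c$ are of exact order $\lambda$, which belongs to $\mathcal G$ and has probability tending to one.

Given $\mathcal G$, the right side of (\ref{EqTOne}) has variance $O(1/n)$ and mean $n^{-1}\sum_c(R_c+M_c)b_c$. This mean is an average of $n$ bounded i.i.d.\ variables with expectation $\chi_m$. Therefore
\begin{equation}\label{EqLinearPart}
T_n^{(1)}=\chi_m+O_P(n^{-1/2}).
\end{equation}

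By (\ref{EqBinProb}), two observations of types $t$ and $t'$ in cell $c$ collide with conditional probability $\kappa_{tt'}/K$, where
\[
\kappa_{tt'}=\frac1K\sum_{j\subset c}\frac{p_{j,t}\,p_{j,t'}}{p_{c,t}\,p_{c,t'}} .
\]
Put $\Delta_t=\kappa_{t1}-\kappa_{t0}$. The residual $Y_l-\hat b_c$ equals $n_0/R_c$ for type $1$ and $-n_1/R_c$ for type $0$. Counting ordered pairs by their types, we find that the right side of (\ref{EqTTwo}) has conditional mean given $I_n$ equal to
\begin{equation}\label{EqCondMean}
\frac1n\sum_cM_c\,\frac{n_1n_0}{R_c(R_c-1)}\Bigl[\Delta_*-\frac{(n_1-1)\Delta_1+(n_0-1)\Delta_0}{R_c-2}\Bigr].
\end{equation}
Given $\mathcal G$ the terms of this sum are independent and $O(\lambda)$, so (\ref{EqCondMean}) has conditional variance $O(1/m)$. By the formula for binomial factorial moments, the term of cell $c$ has conditional mean exactly
\[
M_c\,b_c(1-b_c)\bigl[\Delta_*-b_c\Delta_1-(1-b_c)\Delta_0\bigr].
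\]
Replacing every $M_c$ by its expectation $\lambda p_{c,*}$ changes the normalized sum by a centred average of bounded i.i.d.\ variables, which is $O_P(n^{-1/2})$. Furthermore,
\begin{align*}
\frac{p_{j,1}}{p_{c,1}}-\frac{p_{j,0}}{p_{c,0}}&=\frac{g_j(b_j-b_c)}{g_c\,b_c(1-b_c)},\\
\frac{p_{j,*}}{p_{c,*}}-b_c\frac{p_{j,1}}{p_{c,1}}-(1-b_c)\frac{p_{j,0}}{p_{c,0}}&=\frac{g_j(a_j-a_c)}{p_{c,*}} .
\end{align*}
The last square bracket is the average over $j\subset c$ of the product of these two expressions. We conclude that
\begin{equation}\label{EqQuadraticPart}
\E(T_n^{(2)}\mid I_n)=\frac1k\sum_c\sum_{j\subset c}\frac{g_j^2}{g_c}(a_j-a_c)(b_j-b_c)+O_P(m^{-1/2}).
\end{equation}

The right side is $O_P(m^{-s})=o_P(\omega)$, so Theorem~\ref{TheoremMain}(ii) gives (\ref{EqBvM}). Since $g_j/g_c=1+O(m^{-\gamma/d})$, equations (\ref{EqBiasM}), (\ref{EqLinearPart}) and (\ref{EqQuadraticPart}) yield
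\[
\E(T_n\mid I_n)=\chi_k+O(m^{-s-\gamma/d})+O_P(m^{-1/2}).
\]
The remainders are $o_P(\sigma_n)$ by (\ref{EqCubic}) and (\ref{EqSmall}). By Theorem~\ref{TheoremMain}(i), $(T_n-\chi_k)/\sigma_n$ is asymptotically standard normal.

Finally, (\ref{EqBvM}) implies $q_n(x)=T_n+\sigma_n(\Phi^{-1}(x)+o_P(1))$. Hence
\[
\Prob_{p_n}\bigl(\chi(p_n)\le q_n(x)\bigr)=\Phi\Bigl(\Phi^{-1}(x)+\frac{\chi_k(p_n)-\chi(p_n)}{\sigma_n}\Bigr)+o(1).
\]
By (\ref{EqBiasK}) the fraction is bounded by a multiple of $nk^{-s-1/2}=(k_n^*/k)^{s+1/2}$. As the sequence $p_n$ was arbitrary, (\ref{EqCoverage}) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorollaryATE}]
The function $\phi$ is the difference of $|\theta|b_1$ and $|\theta|b_0$. Each of these is the function of Section~\ref{SectionMissing}, with one treatment arm as the respondents and the two types of the other arm merged. The corresponding pairs $(a,g)$ are $(1/\pi,f\pi)$ and $(1/(1-\pi),f(1-\pi))$. They are H\"older with exponents $\alpha$ and $\gamma$, since $\gamma\le\alpha$.

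The statistics (\ref{EqT}) are linear in $\phi$, and merging two types adds the shapes of their gamma variables. So $T_n$ is the difference of two statistics of the form (\ref{EqTOne})--(\ref{EqTTwo}). We apply the preceding proof to each of them. The only change is that $I_n$ now also records the outcomes in the merged arm. In (\ref{EqCondMean}) the quantity $M_c\Delta_*$ therefore becomes the sum of $\Delta_{S_i}$ over the observations of that arm in the cell. Given $\mathcal G$ this sum is $O(\lambda)$, is independent of $n_1$, and has mean $M_c\Delta_*$. Hence (\ref{EqLinearPart}) and (\ref{EqQuadraticPart}) hold for both arms, and the rest of the argument is unchanged.
\end{proof}

\section{Appendix: proofs for Section~\ref{SectionIndependent}}

\begin{proof}[Proof of Theorem~\ref{TheoremLower}]
Let $\psi$ be a Lipschitz function on $\RR^d$, supported in the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $\kappa:=\int\psi^2>0$. Divide $[0,1]^d$ into $k$ congruent cubes, where $k$ is now the smallest $d$th power above $24n/\kappa$. Let $\psi_j$ be $\psi$ with its argument rescaled to the $j$th cube. Put $h=\sum_j\zeta_j\psi_j$, for independent uniform signs $\zeta_j$. For a further independent uniform sign $\iota$, consider
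\[
g=\tfrac12,\qquad a=2+\iota\,\delta_ah,\qquad b=\tfrac12+\delta_bh,
\]
where $\delta_a=c_1k^{-\alpha/d}$ and $\delta_b=c_1k^{-\beta/d}$. For a small constant $c_1>0$ and large $n$ these parameters define elements of $\mathcal P$. The mean response is $\frac12+\frac12\iota\kappa\delta_a\delta_b$, and $\delta_a\delta_b\asymp n^{-s}\gg n^{-1/2}$.

The respondents have uniform covariates. The covariates of the nonrespondents have density $1+\iota\delta_ah$. Let $(b^*,F^*)$ be a draw from the posterior, and let $\chi^*=\int b^*\,dF^*$. As prior and likelihood both factorize, $b^*$ and $F^*$ are independent given the data, and the conditional law of $b^*$ involves only the respondents. Let $\mathcal R$ consist of all $A_i$, the data of the respondents, and $b^*$. Then $(\mathcal R,\zeta)$ is independent of $\iota$.

Put $\tilde b=b^*$ if $F$ is a Dirichlet process. If $F$ is a Dirichlet histogram, let $\tilde b$ be $b^*$ averaged over the sets of its partition. By conjugacy, given $b^*$ and the data, $\chi^*$ has variance at most $1/n$. Its conditional mean is a function of $\mathcal R$ plus $w\sum_{i:A_i=0}\tilde b(Z_i)$, for a constant $0\le w\le1/n$. Given $(\mathcal R,\zeta,\iota)$, the last sum has $M=\sum_i(1-A_i)$ independent terms in $[0,1]$. Consequently, for a function $\chi^\circ$ of $\mathcal R$ alone,
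\[
\chi^*=\chi^\circ+\iota\,wM\delta_a\int\tilde b\,h\,dz+O_P(n^{-1/2}).
\]

Given $\mathcal R$ the signs $\zeta_j$ are independent. If cube $j$ contains $R_j$ respondents, Bayes' formula gives, for large $n$,
\[
|\E(\zeta_j\mid\mathcal R)|\le R_j\operatorname{artanh}(2\delta_b)\le3R_j\delta_b .
\]
Since $|\int\tilde b\psi_j|\le1/k$, the integral $\int\tilde bh$ has conditional mean at most $3\delta_bn/k\le\kappa\delta_b/8$ in absolute value. Its conditional variance is at most $1/k$. It follows that $|\chi^*-\chi^\circ|\le\kappa\delta_a\delta_b/4$ with probability tending to one.

The two possible values of the mean response are $\kappa\delta_a\delta_b$ apart, and $\chi^\circ$ is independent of $\iota$. So with probability at least $1/2$ the distance from $\chi^\circ$ to the true value is at least $\kappa\delta_a\delta_b/2$. The distance from $\chi^*$ to the true value is then at least $\kappa\delta_a\delta_b/4$ with probability at least $1/2-o(1)$. This probability is an average over $(\zeta,\iota)$, and hence a lower bound for the supremum over $\mathcal P$.
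\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropositionRootn}]
Since $\lambda\asymp\log^2n$, Bernstein's inequality still gives $\max_c|\hat p_c-p_c|\to0$ in probability. The numbers $a_c$ and $b_c$ are weighted averages of $a$ and $b$ over the cell. Thus $\hat a_c=(R_c+M_c)/R_c$ and $\hat b_c$ are uniformly consistent for $a$ and $b$, without any smoothness of $g$.

Let $c(i)$ be the cell of $Z_i$. By (\ref{EqTOne}), on $\Omega_n$,
\[
T_n^{(1)}-\chi_m=\frac1n\sum_i\bigl[\hat a_{c(i)}A_i(Y_i-b_{c(i)})+b_{c(i)}-\chi_m\bigr]+O(1/n).
\]
Replacing $\hat a_c$ by $a_c$ causes an error that, given $\mathcal G$, has mean zero and variance $o_P(1/n)$. The resulting terms are centred and i.i.d., and they differ from $\tilde\chi_{p_n}(X_i)$ by $o(1)$, uniformly. As in (\ref{EqBiasK}) we have $\chi-\chi_m=O(m^{-s})$. This proves the expansion of $T_n^{(1)}$.

Under the posterior the $\theta_c$ are independent, with the gamma laws that define $\E_c$, and
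\[
\chi(p)-T_n^{(1)}=\frac{\sum_c\lambda|\theta_c|\bigl(b(\theta_c)-T_n^{(1)}\bigr)}{\sum_c\lambda|\theta_c|}.
\]
The denominator is $n(1+o(1))$ in posterior probability. On $\Omega_n$ the numerator has mean $O(1)$. The gamma variable $|\theta_c|$ is independent of the beta variable $b(\theta_c)$. So the term of cell $c$ has fourth central moment $O(\lambda^2)$ and variance
\[
(R_c+M_c)\bigl[\hat a_c\hat b_c(1-\hat b_c)+(\hat b_c-T_n^{(1)})^2+o(1)\bigr].
\]
These variances add up to $n\bigl(\var\tilde\chi_{p_n}(X)+o_P(1)\bigr)$, which is of exact order $n$. Since $m\lambda^2/n^2\to0$, Lyapounov's theorem gives the normal limit.
\end{proof}

\end{document}
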